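# ON THE ADMISSIBLE PAIRS OF CONVERGENCE CURVES FOR RESTARTED AND FULL GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which two positive convergence curves can be generated by GMRES(m) and by full GMRES on the same linear system of size $n$. All patterns of stagnation are allowed, provided that fewer than $n$ restarted iterations are prescribed, not counting those in which stagnation is forced by the preceding cycle. Every admissible pair is attained with any nonzero eigenvalues and, in the counted iterations, with any Ritz values consistent with the stagnation pattern. We also consider two restart lengths $m_1<m_2$. During fewer than $n$ iterations, any two positive non-increasing curves that obey the obvious constraints of the first $m_2$ iterations are attained simultaneously within a factor $3/2$. Strictly decreasing curves that differ at iteration $m_2$ are attained exactly under either of two explicit conditions.

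**Key words.** restarted GMRES, prescribed convergence, restart length, stagnation, Ritz values

**AMS subject classifications.** 65F10, 65F18

## 1. Introduction.

The GMRES method [9] for a nonsingular system
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n,$$
minimizes the residual norm over a growing Krylov subspace. To limit its cost, it is usually restarted every $m$ iterations, which gives GMRES(m). Restarting can delay convergence, and a longer cycle can delay it more than a shorter one [5, 6]. Simoncini [11] related the delay to the linear dependence among the bases built in different cycles. We ask which delays are possible.

Greenbaum, Pták and Strakoš [7] showed that full GMRES can have any non-increasing convergence curve with any nonzero eigenvalues. The corresponding systems were parametrized in [1], and Ritz values were added to the prescribed data in [2]. For GMRES(m), Vecharynski and Langou [13] prescribed the residual norms at the ends of the initial cycles. Schweitzer [10] treated restarted FOM.

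The closest earlier work is that of Duintjer Tebbens and Meurant [3] (see also the journal article [4]; numbered references below are to the preprint [3]). They found that stagnation at the end of a cycle recurs at the start of the next one. Subject to this rule and a bound on the number of iterations, they prescribed all residual norms of GMRES(m), together with Ritz values and the spectrum [3, Theorem 3.1 and Proposition 3.3]. Soodhalter [12] simplified their proofs and extended the results to block GMRES.

For the systems of [3, Theorem 3.1], full and restarted GMRES have the same curve, so restarting causes no delay at all. Section 4 of [3] describes other systems and shows that the full curve can be changed, but it does not determine which full curves are possible. Matalon and Spillane [8] prescribe two curves simultaneously, for different inner products or preconditioning sides. We know of no corresponding result for different restart lengths.

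We strengthen the main theorem of [3] by prescribing the curve of full GMRES as well, under conditions that are necessary and sufficient. We then prescribe the curves for two finite restart lengths. This second result is exact only under additional hypotheses, and in general holds within a factor $3/2$.

The rest of this section contains two elementary tools. Section 2 derives the restrictions on a restarted and a full curve, and Section 3 proves that there are no others. Section 4 deals with two restart lengths, and Section 5 lists what remains open. Arithmetic is exact and the initial guess is zero.

### 1.1. Notation and preliminaries.

We write $\langle x,y\rangle=y^*x$, and $X\ominus Y$ for the orthogonal complement of $Y$ in $X$. Put
$$\mathcal K_j(A,r)=\operatorname{span}\{r,\dots,A^{j-1}r\},\qquad \mathcal K_t=\mathcal K_t(A,b),\qquad \mathcal W_t=A\mathcal K_t .$$
Steps of GMRES(m) are numbered consecutively through all cycles. A step *stagnates* if it leaves the residual norm unchanged. Since the minimizing residual is unique, such a step also leaves the residual unchanged.

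Our matrices are built one vector at a time. We say that $A$ is *at stage* $t\le n-1$ when linearly independent vectors $b,Ab,\dots,A^tb$ have been chosen. This defines $A$ on $\mathcal K_t$. The following is the companion matrix construction used in [7].

**Lemma 1.1.** *Let $A$ be at stage $t$.*

1. *If $v\in\mathcal K_{t+1}\setminus\mathcal K_t$ and $w\notin\mathcal K_{t+1}$, then setting $Av=w$ brings $A$ to stage $t+1$.*
2. *$A$ can be completed to a matrix with any prescribed nonzero eigenvalues.*

*Proof.* The first claim holds because $v$ has a nonzero coefficient of $A^tb$. For the second, extend the chosen vectors to the columns of a nonsingular matrix $B$. Take $A=BCB^{-1}$, where $C$ is the companion matrix with the prescribed eigenvalues. ∎

At stage $t$, define a linear functional on $\mathcal K_{t+1}$ by
$$\chi(p(A)b)=p(0),\qquad \deg p\le t .$$
Its kernel is $\mathcal W_t$. The next lemma is a coordinate-free form of [3, Lemma 1.3].

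**Lemma 1.2.** *Let $r=p(A)b$ with $p(0)=1$ and $\deg p+j\le t$, and let $V=\mathcal K_{j+1}(A,r)$. After $j$ GMRES steps from $r$, the residual is the vector of least norm in $\{x\in V:\chi(x)=1\}$. Its norm is $1/\|\chi|_V\|$.*

*Proof.* This set equals $r+A\mathcal K_j(A,r)$. The formula for the norm follows from the Cauchy–Schwarz inequality. ∎

## 2. Inadmissible pairs of curves.

Let $f(0)\ge\dots\ge f(L)$ be a candidate curve for GMRES(m). For each completed cycle $c\ge1$, let $\ell_c$ be the largest $\ell\le m$ with $f(cm-\ell)=f(cm)$, and put $\ell_0=0$. We call the steps $cm+1,\dots,cm+\ell_c$ *repeated*, and all other steps *fresh*. The type of step $k$ depends only on $f(0),\dots,f(k-1)$.

Let $k_1<\dots<k_T$ be the fresh steps up to $L$, let $k_0=0$, and define
$$F(t)=f(k_t),\qquad 0\le t\le T .$$
If no cycle ends in stagnation, then $T=L$ and $F=f$.

The first part of the next lemma is [3, Theorem 2.6], with the proof of [12, Proposition 3.1]. The second part says that each fresh step uses exactly one new Krylov vector.

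**Lemma 2.1.** *Classify the steps of GMRES(m) by its own residual norms. Let step $k$ be the $j$th of a cycle with initial residual $r$, and let $t$ of the steps $1,\dots,k$ be fresh.*

1. *If step $k$ is repeated, it stagnates.*
2. *If step $k$ is fresh, then $r=p(A)b$ with $p(0)=1$ and $\deg p=t-j$. Moreover, $\deg p=0$ if and only if $t\le m$.*

*In particular, the residuals up to step $k$ depend only on $b,\dots,A^tb$.*

*Proof.* Cycle $c$ multiplies its initial residual by $q_c(A)$, where $q_c(0)=1$ and $q_c$ is already found after $m-\ell_c$ steps. Its degree is exactly $m-\ell_c$. Indeed, if $\ell_c<m$ and the degree were smaller, step $cm-\ell_c$ would stagnate too.

The first $\ell_c$ steps of cycle $c+1$ multiply $q_c$ by polynomials of degree at most $\ell_c$. These products were all available in cycle $c$, which proves part 1.

If $k=cm+j$ is fresh, then $j>\ell_c$ and
$$t=\sum_{i=1}^c(m-\ell_{i-1})+(j-\ell_c)=\sum_{i=1}^c(m-\ell_i)+j=\deg(q_1\cdots q_c)+j .$$
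If $q_1$ is constant, all steps after the first cycle are repeated. Hence $\deg p\ge1$ at every fresh step with $t>m$. ∎

Now suppose that $b,\dots,A^{n-1}b$ are independent and $T\le n-1$. Let $f$ and $g$ be the curves of GMRES(m) and full GMRES. Consider the fresh step $k_t$, with $j$ and $r$ as in the lemma, and put
$$V=\mathcal K_j(A,r)\subset\mathcal K_t,\qquad Z=\mathcal K_t\ominus V .$$
Then $\dim Z=t-j$, so $Z\ne\{0\}$ exactly when $t>m$.

The Arnoldi vector produced in this step is $v=\sigma\pi(A)r$, where $\sigma>0$ and $\pi$ is the monic polynomial of degree $j$ whose zeros are the Ritz values. It is a unit vector in $\mathcal K_{t+1}\setminus\mathcal K_t$, orthogonal to $V$. Therefore
$$v=u+\sqrt{1-\|u\|^2}\,z,\qquad u\in Z,\quad\|u\|<1,\quad z\perp\mathcal K_t,\quad\|z\|=1. \tag{2.1}$$
Define $\alpha,\beta,\gamma\ge0$ by
$$\alpha^2=\frac1{F(t)^2}-\frac1{F(t-1)^2},\quad \beta^2=\frac1{g(t-1)^2}-\frac1{F(t-1)^2},\quad \gamma^2=\frac1{g(t)^2}-\frac1{g(t-1)^2}. \tag{2.2}$$
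Since $f(k_t-1)=F(t-1)$, Lemma 1.2 gives
$$\alpha=|\chi(v)|=\sigma|\pi(0)|,\qquad \beta=\|\chi|_Z\|,\qquad \gamma=|\chi(z)|=\frac{|\chi(v)-\chi(u)|}{\sqrt{1-\|u\|^2}}. \tag{2.3}$$
The vector $u$ has no effect on the Arnoldi data of the current cycle, but it does affect full GMRES. The construction in [3] corresponds to $u=0$.

**Theorem 2.2.** *Let GMRES(m) have residual norms $f(0),\dots,f(L)>0$ with $T\le n-1$. Let full GMRES have residual norms $g(0),\dots,g(n-1)>0$ on the same system. Then:*

- **(C1)** *$f(k)=f(k-1)$ at every repeated step $k$.*
- **(C2)** *$g(t)\le F(t)$ for $0\le t\le T$, with equality if $t\le m$.*
- **(C3)** *If $m<t\le T$ and $F(t)=g(t-1)$, then $g(t)=g(t-1)$ if and only if $F(t)=F(t-1)$.*

*Proof.* Since $A$ is nonsingular and $g(n-1)>0$, the vectors $b,\dots,A^{n-1}b$ are independent. Condition (C1) is Lemma 2.1(1). Condition (C2) follows from Lemma 1.2 and the inclusion $V+\operatorname{span}\{v\}\subset\mathcal K_{t+1}$, which is an equality for $t\le m$.

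The hypothesis $F(t)=g(t-1)$ of (C3) means that $\alpha=\beta$. If both vanish, (2.3) gives $\gamma=0$. If both are positive, then $|\chi(u)|<\beta=|\chi(v)|$, so $\gamma>0$. ∎

Condition (C3) applies only when the restarted method lands exactly on the previous residual norm of the full method. In that case both methods stagnate or neither does.

## 3. Generating prescribed pairs of curves.

We now read (2.1)–(2.3) as instructions for choosing the next Krylov vector.

**Theorem 3.1.** *Let $f(0)\ge\dots\ge f(L)>0$ and $g(0)\ge\dots\ge g(n-1)>0$, and suppose that $f$ has $T\le n-1$ fresh steps for the restart length $m$. Let $\lambda_1,\dots,\lambda_n$ be nonzero complex numbers. For each fresh step $k$, say the $j$th of its cycle, let $\pi_k$ be a monic polynomial of degree $j$ such that $\pi_k(0)=0$ if and only if $f(k)=f(k-1)$. The following are equivalent.*

1. *There is a nonsingular system of size $n$ on which GMRES(m) generates $f$ and full GMRES generates $g$.*
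2. *Conditions (C1)–(C3) hold.*
3. *There is a system as in assertion 1 whose matrix has the eigenvalues $\lambda_1,\dots,\lambda_n$, and for which the Ritz values of GMRES(m) at every fresh step $k$ are the zeros of $\pi_k$.*

*Proof.* By Theorem 2.2, it remains to show that 2 implies 3. Choose any $b$ of norm $f(0)$.

Let $1\le t\le T$. Suppose that $A$ is at stage $t-1$, that the data of GMRES(m) are correct through step $k_{t-1}$, and that those of full GMRES are correct through step $t-1$. By Lemma 2.1 and (C1), the norms at the repeated steps before $k_t$ are then correct as well. The vector $r$, the spaces $V$ and $Z$, and the functional $\chi$ on $\mathcal K_t$ are already determined.

Compute $\alpha,\beta,\gamma$ from the prescribed curves by (2.2). By the induction hypothesis, $\beta=\|\chi|_Z\|$. Put $\pi=\pi_{k_t}$ and choose $\sigma>0$ with $\sigma|\pi(0)|=\alpha$. The hypothesis on $\pi(0)$ makes this possible.

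Take a unit vector $z\perp\mathcal K_t$ and any $u\in Z$ with $\|u\|<1$, and define $v$ by (2.1). By Lemma 2.1(2), $A^{j-1}r\in\mathcal K_t\setminus\mathcal K_{t-1}$. So by Lemma 1.1 we can define $A$ on this vector through the equation
$$\sigma\pi(A)r=v .$$
As $v$ is a unit vector orthogonal to $V$, it is the next Arnoldi vector, and the zeros of $\pi$ are the Ritz values. Also $|\chi(v)|=\alpha$, so GMRES(m) has residual norm $F(t)$ at step $k_t$. This is true for every choice of $u$.

We now choose $u$ so that $|\chi(z)|=\gamma$. If $t\le m$, then $u=0$, and $\gamma=\alpha$ by (C2). If $t>m$, then $Z\neq\{0\}$. Write $\sigma\pi(0)=\alpha e^{i\phi}$ and take a unit vector $u_0\in Z$ with $\chi(u_0)=\beta e^{i\phi}$. For $u=\theta u_0$ with $-1<\theta<1$,
$$|\chi(z)|^2=\Phi(\theta):=\frac{(\alpha-\beta\theta)^2}{1-\theta^2}.$$
There are three cases.

- If $\alpha\ne\beta$, then $\Phi$ equals $\max\{0,\alpha^2-\beta^2\}$ at $\theta=\min\{\alpha,\beta\}/\max\{\alpha,\beta\}$, and it tends to infinity as $\theta\to-1$. The inequality $g(t)\le F(t)$ is equivalent to $\gamma^2\ge\alpha^2-\beta^2$. Hence $\Phi$ takes the value $\gamma^2$.
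- If $\alpha=\beta>0$, then $\Phi(\theta)=\alpha^2(1-\theta)/(1+\theta)$ takes every positive value, and $\gamma>0$ by (C3).
- If $\alpha=\beta=0$, then $\Phi=0$, and $\gamma=0$ by (C3).

Thus we reach stage $T$. Any remaining steps of GMRES(m) up to $L$ are repeated, and are correct by (C1).

For $T<t\le n-1$, take a unit vector $z\perp\mathcal K_t$ and set
$$A^tb=z-\gamma b,\qquad \gamma=\bigl(g(t)^{-2}-g(t-1)^{-2}\bigr)^{1/2}. \tag{3.1}$$
Then $\chi(z)=\gamma$, so full GMRES has residual norm $g(t)$. Lemma 1.1(2) finally assigns the spectrum. ∎

If the $\pi_k$ and $\prod_i(x-\lambda_i)$ have real coefficients, all choices in the proof can be real.

When no cycle ends in stagnation, the pairs $(\pi,\sigma)$ of a cycle carry the same information as its Hessenberg matrix. The proof leaves $\sigma$ free whenever $f$ does not determine it. So all the Hessenberg matrices can be prescribed, as in [3, Theorem 3.1], together with *any* curve $g$ satisfying (C2) and (C3). The choice $g=F$ on $0,\dots,T$ is always admissible and gives the earlier result.

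For $L=Nm$ we have $T=\sum_{c=1}^N(m-\ell_c)+\ell_N$. Hence $T<n$ is the hypothesis of [3, Proposition 3.3] when $\ell_N=0$. Otherwise we also count the final $\ell_N$ stagnating steps.

**Corollary 3.2.** *Let $L\le n-1$, and let $f(0),\dots,f(L)$ and $g(0),\dots,g(n-1)$ be positive and strictly decreasing. They are the curves of GMRES(m) and full GMRES on one system if and only if $g(k)\le f(k)$ for $k\le L$, with equality for $k\le m$. The eigenvalues and the Ritz values of all cycles can be any nonzero numbers.*

*Proof.* All steps are fresh, and (C1) and (C3) hold trivially. ∎

Theorem 3.1 also corrects [3, Theorem 4.3]. That theorem states that stagnation at the start of a cycle, if not preceded by stagnation at the end of the previous cycle, forces full GMRES to stagnate too. For the second cycle, which is the case proved in [3], this follows from (C3) and $g(m)=f(m)$. For later cycles it is false, because full GMRES may already be strictly ahead. For example, take
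$$A=\begin{bmatrix}0&0&1&0\\0&1&-1&0\\1&-1&-1&0\\1&-1&-2&1\end{bmatrix},\qquad b=\begin{bmatrix}2\\0\\1\\0\end{bmatrix}.$$
The residuals of GMRES(1) are $b$, $(1,1,0,0)^T$, $(1,0,0,0)^T$, and again $(1,0,0,0)^T$. Their squared norms are $5,2,1,1$. The squared residual norms of full GMRES are $5,2,\tfrac12,\tfrac13,0$.

## 4. Relation with a second restart length.

Fix $1\le m_1<m_2<L\le n-1$ and write $M=m_2$. We call GMRES($m_i$) *process $i$* and denote its residuals by $r_i(k)$. Process 2 coincides with full GMRES during $M$ steps, so the two curves must satisfy
$$f_1(k)=f_2(k)\quad(0\le k\le m_1),\qquad f_2(k)\le f_1(k)\quad(m_1<k\le M). \tag{4.1}$$
A pair of positive sequences on $0,\dots,L$ is called *strict* if it satisfies (4.1), both sequences are strictly decreasing, and $f_2(M)<f_1(M)$. We put
$$\delta_i(k)=\bigl(f_i(k-1)^2-f_i(k)^2\bigr)^{1/2}.$$

Suppose that $A$ is at stage $k-1$ and that neither process has stagnated so far. By the degree count in Lemma 2.1, $r_i(k-1)$ is a nonzero multiple of a vector
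$$v_i\in A^{k-1}b+\mathcal K_{k-1}.$$
Let step $k$ be the $j$th of a cycle of process $i$ with initial residual $r$, and put
$$U_i(k)=A\mathcal K_{j-1}(A,r),\qquad V_i(k)=\mathcal K_j(A,r)=U_i(k)+\operatorname{span}\{r_i(k-1)\}.$$
The space $U_i(k)=V_i(k)\cap\mathcal W_{k-1}$ is orthogonal to $r_i(k-1)$. The differences of consecutive residuals computed so far in the cycle form an orthogonal basis of it.

If $Ar_i(k-1)$ is congruent modulo $U_i(k)$ to a nonzero multiple of $w$, we say that process $i$ *uses the direction* $w$. It then subtracts from $r_i(k-1)$ its projection onto $U_i(k)+\operatorname{span}\{w\}$. The squared residual norm decreases by
$$D_i(w)=\frac{|\langle w,r_i(k-1)\rangle|^2}{\operatorname{dist}(w,U_i(k))^2}. \tag{4.2}$$
The difficulty is that one new Krylov vector determines the directions of both processes.

### 4.1. Steps that are not fast for both processes.

In this case we can proceed step by step, and we can prescribe full GMRES too.

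**Proposition 4.1.** *Let $(f_1,f_2)$ be strict. Let $g(0)>\dots>g(n-1)>0$ satisfy $g(k)=f_2(k)$ for $k\le M$. For $M<k\le L$, assume that $g(k)<\min\{f_1(k),f_2(k)\}$ and*
$$\frac{f_1(k)^2-g(k)^2}{f_1(k-1)^2-g(k)^2}+\frac{f_2(k)^2-g(k)^2}{f_2(k-1)^2-g(k)^2}>1. \tag{4.3}$$
*Then $f_1,f_2,g$ are the curves of GMRES($m_1$), GMRES($m_2$) and full GMRES on one system with any prescribed nonzero eigenvalues.*

*Proof.* Corollary 3.2 provides stage $M$. For $k=M+1,\dots,L$ we maintain the property
$$r_1(k-1)\notin V_2(k),\qquad r_2(k-1)\notin V_1(k). \tag{4.4}$$
It holds for $k=M+1$. Indeed, $\chi$ equals one on both residuals, and $\|r_2(M)\|<\|r_1(M)\|$. Moreover, $V_2(M+1)$ is spanned by $r_2(M)$, while $r_1(M)$ has least norm among the vectors of $V_1(M+1)$ with $\chi=1$.

Assume that $A$ is at stage $k-1$ and that (4.4) holds. The vector
$$a=A(v_2-v_1)\in\mathcal W_{k-1}$$
is already determined. If $a\in U_i(k)$, then $v_2-v_1\in V_i(k)$, because $A$ is injective on $\mathcal K_{k-1}$. This contradicts (4.4), so $a\notin U_1(k)\cup U_2(k)$.

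*The full residual.* Let $s$ be the residual of full GMRES after $k-1$ steps. Choose a unit vector $y\notin\mathcal K_k$, orthogonal to $\mathcal W_{k-1}$, with
$$\langle s,y\rangle=\bigl(g(k-1)^2-g(k)^2\bigr)^{1/2}.$$
A combination of $s$ and a vector orthogonal to $\mathcal K_k$ will do. Put $W=\mathcal W_{k-1}+\operatorname{span}\{y\}$. Every choice $Av_1\in W\setminus\mathcal W_{k-1}$ gives $\mathcal W_k=W$, and hence the full residual $s'=s-\langle s,y\rangle y$ of norm $g(k)$.

*The two restarted residuals.* The vectors $E_i=r_i(k-1)-s'$ are the projections of $r_i(k-1)$ onto $W$, and $\|E_i\|^2=f_i(k-1)^2-g(k)^2$. Define $\phi_i\in(0,\pi/2)$ by $\cos\phi_i=\delta_i(k)/\|E_i\|$. Then (4.3) reads $\sin^2\phi_1+\sin^2\phi_2>1$, that is, $\phi_1+\phi_2>\pi/2$.

The angle between the lines through $E_1$ and $E_2$ is at most $\pi/2$. So some unit vector $\omega\in W$ makes an angle less than $\phi_i$ with the line through $E_i$, for both $i$. This is an open condition, and we may take $\omega\notin\mathcal W_{k-1}$. By (4.2), $D_i(\omega)>\delta_i(k)^2$.

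The function $\zeta\mapsto D_i(\omega+\zeta a)$ is continuous on $\mathbb C$ and has infimum zero. Indeed, either its numerator has a zero, or the numerator is constant while the denominator is unbounded, since $a\notin U_i(k)$. Hence
$$\Sigma_i=\{\zeta\in\mathbb C:\ D_i(\omega+\zeta a)=\delta_i(k)^2\}$$
disconnects the plane and is therefore infinite. For distinct $\zeta_1\in\Sigma_1$ and $\zeta_2\in\Sigma_2$, set
$$Av_1=\frac{\omega+\zeta_1a}{\zeta_2-\zeta_1},\qquad\text{so that}\qquad Av_2=\frac{\omega+\zeta_2a}{\zeta_2-\zeta_1}.$$
All three residual norms at step $k$ are now correct.

*Preserving (4.4).* The vector $r_1(k)$ depends only on $\zeta_1$ and lies outside $\mathcal K_k$. Also
$$V_2(k+1)\subset V_2(k)+\operatorname{span}\{\omega+\zeta_2a\}.$$
Suppose that $r_1(k)$ belongs to the right-hand side for two values of $\zeta_2$. Reduction modulo $\mathcal K_k$ shows that the two coefficients of $\omega+\zeta_2a$ are equal and nonzero. Subtracting gives $a\in V_2(k)\cap\mathcal W_{k-1}=U_2(k)$, a contradiction.

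Thus each $\zeta_1$ excludes at most one $\zeta_2$, and symmetrically. Take four values from each $\Sigma_i$. Of the sixteen pairs, at most twelve are excluded in this way or by $\zeta_1=\zeta_2$. Any remaining pair preserves (4.4).

After stage $L$ we finish with (3.1) and Lemma 1.1(2). ∎

### 4.2. Arbitrary curves after one fast step.

If both norms drop sharply at the same step, the vector $\omega$ above need not exist. We handle this by preparing all later steps at step $M+1$. For that purpose we first show that the coupling between the two processes at this step can be chosen almost freely.

Let $\tau=m_1\lfloor M/m_1\rfloor$. Note that $\tau\ge2$.

**Lemma 4.2.** *For a strict pair there are linearly independent vectors $r_0,\dots,r_M$, a vector $s$, and a number $\beta\ne0$ with the following property. Put*
$$\Delta_j=r_{j-1}-r_j,\qquad W=\operatorname{span}\{\Delta_1,\dots,\Delta_M\},\qquad U=\operatorname{span}\{\Delta_j:\tau<j\le M\}.$$
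*Let $h=\sum_jh_j\Delta_j\in W$ satisfy $h_j\ne0$ for every multiple $j\le M$ of $m_1$. Then $A$ can be brought to stage $M$, with $b=r_0$, so that both curves are correct through step $M$, $r_1(j)=r_j$ for $j\le M$, $r_2(M)=s$, $s-\beta r_M\in\mathcal K_M$, and*
$$A(s-\beta r_M)\equiv h\pmod U .$$

*Proof.* Take a system from Corollary 3.2 that is correct through step $M$. Keep its residuals $r_j=r_1(j)$ for $j<M$, the vector $s=r_2(M)$, and the space $W=\mathcal W_M$. We first choose $r_M$ anew.

Let $\tau'=m_1\lfloor(M-1)/m_1\rfloor\ge1$, and put
$$U'=U_1(M),\qquad E=r_{M-1}-s,\qquad Y=W\ominus(U'+\operatorname{span}\{E\}).$$
Then $E\in W\ominus U'$ and $\dim Y=\tau'$. Set $\eta^2=f_1(M)^2-f_2(M)^2$, so that $0<\eta<\|E\|$. Consider the sphere
$$S=\Bigl\{s+\frac{\eta^2}{\|E\|^2}E+y:\ y\in Y,\ \|y\|^2=\eta^2-\frac{\eta^4}{\|E\|^2}\Bigr\}.$$
Every $x\in S$ has norm $f_1(M)$ and is orthogonal to $U'$ and to $r_{M-1}-x$.

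The vectors $r_0,\dots,r_{M-1},s$ form a basis of $\mathcal K_{M+1}$. Let $\psi_0,\dots,\psi_{M-1},\psi$ be the dual basis, and let $J=\{m_1-1,2m_1-1,\dots,\tau-1\}$. Each $j\in J$ satisfies $j<\tau'$ or $j=M-1$.

A linear functional that vanishes on $S$ vanishes on $Y$ and at the center of $S$. The functionals $\psi$ and $\psi_{M-1}$ are nonzero at the center. For $j<\tau'$, the functional $\psi_j$ vanishes on $U'$ and $E$, but not at $r_j-s\in W$. Hence it does not vanish on $Y$. Since $S$ is a connected real-analytic manifold, we can choose $r_M\in S$ at which $\psi$ and all $\psi_j$ with $j\in J$ are nonzero.

Now $r_0,\dots,r_M$ is a basis of $\mathcal K_{M+1}$, and
$$s=\sum_{j=0}^M\beta_jr_j,\qquad \beta_j\ne0\quad\text{for } j\in J\cup\{M\}.$$
Put $\beta=\beta_M$.

We redefine $A$ on $r_0,\dots,r_{M-1}$. If $j\le M$ is not a multiple of $m_1$, set $Ar_{j-1}=\Delta_j$. For each completed cycle of process 1, with set of steps $I$, define the image of the one remaining vector by
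$$\sum_{j\in I}\beta_{j-1}Ar_{j-1}=\sum_{j\in I}h_j\Delta_j .$$
By the conditions on $\beta_j$ and $h_j$, every $Ar_{j-1}$ is a nonzero multiple of $\Delta_j$ plus a combination of earlier differences from the same cycle.

Consequently process 1 generates $r_0,\dots,r_M$. The spaces $\mathcal W_j$, $j\le M$, are unchanged, and so are the first $M$ residuals of process 2. Summing over the cycles gives the required congruence. ∎

**Proposition 4.3.** *Let $(f_1,f_2)$ be strict, and suppose that*
$$\delta_1(M+1)\,\delta_2(M+1)\ge\max\{f_2(M)^2,\ f_1(M+1)f_2(M+1)\}. \tag{4.5}$$
*Then $f_1,f_2$ are the curves of GMRES($m_1$) and GMRES($m_2$) on one system with any prescribed nonzero eigenvalues.*

No condition other than strict decrease is imposed after step $M+1$.

*Proof.* We construct model residuals, embed them in $\mathbb C^n$, and make the two processes follow them.

*Step 1: the model.* Take a Hilbert space $H$ of dimension $L-M+3$. Write it as the orthogonal sum of two planes and the span of orthonormal vectors $e_{M+2},\dots,e_L$. In the first plane choose unit vectors $p_1,p_2$ with $0<\langle p_1,p_2\rangle<1$. Following the expansion of residuals in [7], put
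$$R_i(k)=f_i(L)p_i+\sum_{j=k+1}^L\delta_i(j)e_j,\qquad M+1\le k\le L .$$
Then $\|R_i(k)\|=f_i(k)$, and $\Gamma=\langle R_1(M+1),R_2(M+1)\rangle$ lies between $0$ and $f_1(M+1)f_2(M+1)$, strictly. Choose $\langle p_1,p_2\rangle$ so that $\kappa=f_2(M)^2-\Gamma\ne0$.

By (4.5), $|\kappa|<\delta_1(M+1)\delta_2(M+1)$. So the second plane has a basis $d_1,d_2$ with
$$\|d_i\|=\delta_i(M+1),\qquad\langle d_1,d_2\rangle=\kappa .$$
Put $R_i(M)=d_i+R_i(M+1)$. Then
$$\|R_i(M)\|=f_i(M),\qquad\langle R_1(M),R_2(M)\rangle=f_2(M)^2 .$$
Thus $R_1(M),R_2(M)$ have the same Gram matrix as the vectors $r_M,s$ of Lemma 4.2, because $r_M-s\in W$ and $s\perp W$.

*Step 2: the embedding.* Let
$$\kappa'=\kappa/\|d_2\|^2,\qquad h=d_1-\kappa'd_2,\qquad q=R_1(M)-R_2(M).$$
Both $h$ and $q$ are orthogonal to $R_2(M)$, and $\langle h,q\rangle=\|h\|^2>0$. They are independent, since only $q$ has a component in the first plane. Hence $h=\mu q+\nu\hat x$, where $\mu,\nu\ne0$ and $\hat x$ is a unit vector orthogonal to $q$ and $R_2(M)$.

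The vector $r_M-s$ is orthogonal to $U$. The space
$$X=W\ominus(U+\operatorname{span}\{r_M-s\})$$
has dimension $\tau-1\ge1$. For $j\le\tau$, the coordinate of $\Delta_j$ is a nonzero functional on $W$ that vanishes on $U$. It therefore cannot vanish at $\mu(r_M-s)+\nu x$ for all unit vectors $x\in X$. By analyticity, we can choose a unit vector $x\in X$ for which all these coordinates are nonzero.

Embed $H$ isometrically in $\mathbb C^n$ by
$$R_2(M)\mapsto s,\qquad R_1(M)\mapsto r_M,\qquad\hat x\mapsto x,$$
sending the remaining $L-M$ dimensions into $\mathcal K_{M+1}^\perp$. There is room because $L\le n-1$. We identify $H$ with its image. Then $H\perp U$ and $H\cap\mathcal K_{M+1}=\operatorname{span}\{r_M,s,h\}$.

*Step 3: iteration $M+1$.* Apply Lemma 4.2 to $-h$, so that
$$A(s-\beta r_M)\equiv-h\pmod U,\qquad U=U_1(M+1).$$
The components of $r_M$ and $s$ in the first plane are independent, and $d_2\perp h$. Hence $d_2\notin\mathcal K_{M+1}$, and we may set $As=\kappa'd_2$. It follows that $\beta Ar_M\equiv d_1\pmod U$.

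Process $i$ therefore uses the direction $d_i$, and $r_i(M+1)=R_i(M+1)$. Moreover,
$$H\cap\mathcal K_{M+2}=\operatorname{span}\{d_1,d_2,R_1(M+1),R_2(M+1)\}.$$
Projecting onto the first plane shows that $e_{M+2},\dots,e_L$ are linearly independent modulo $\mathcal K_{M+2}$.

*Step 4: the remaining iterations.* We prove the following by induction on $k=M+1,\dots,L$. For every $\varepsilon>0$, the matrix can be continued to stage $k$ so that both curves are exactly correct through step $k$ and, for $M+2\le j\le k$,
$$\|r_i(j)-R_i(j)\|<\varepsilon,\qquad A^jb=\Theta_j\omega_j\quad\text{with }\Theta_j>0,\ \|\omega_j-e_j\|<\varepsilon .$$
Step 3 is the case $k=M+1$.

Let $k\ge M+2$. Let $p_1^*,p_2^*$ be the basis of the first plane dual to $p_1,p_2$. We set
$$A^kb=\Theta\,\omega(\xi),\qquad\omega(\xi)=e_k+\xi_1p_1^*+\xi_2p_2^*,\qquad\xi\in\mathbb R^2 .$$
Process $i$ then uses the direction $\omega(\xi)+a_i/\Theta$, where $a_i=A(v_i-A^{k-1}b)$ is already determined at stage $k-1$. We must solve
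$$D_i\bigl(\omega(\xi)+a_i/\Theta\bigr)=\delta_i(k)^2,\qquad i=1,2. \tag{4.6}$$

Regard the left-hand sides as functions of $\xi$, the earlier residuals, and the two vectors $a_i/\Theta$. They are smooth near the point where $\xi=0$, the residuals equal their models, and $a_i/\Theta=0$.

In the model, $U_i(k)$ is spanned by vectors from $U$, by $d_i$, and by vectors $e_j$ with $j<k$, or by some of these. It is therefore orthogonal to $\omega(\xi)$. For the model residuals and $a_i/\Theta=0$, the left-hand sides of (4.6) are
$$\frac{(\delta_i(k)+\xi_if_i(L))^2}{1+\|\xi_1p_1^*+\xi_2p_2^*\|^2},\qquad i=1,2.$$
At $\xi=0$ they have the required values, and their Jacobian is the nonsingular matrix $\operatorname{diag}(2\delta_i(k)f_i(L))$. By the implicit function theorem, (4.6) has a solution $\xi$ for all nearby data, and $\xi\to0$ as the data approach the model.

First apply the induction hypothesis with a sufficiently small tolerance. This fixes $a_1$ and $a_2$. Then take $\Theta$ sufficiently large and solve (4.6). By continuity, the new residuals are within $\varepsilon$ of $R_i(k)$, and $\omega(\xi)$ is within $\varepsilon$ of $e_k$. For small tolerances, the independence established in Step 3 gives $\omega(\xi)\notin\mathcal K_k$, so the choice is legitimate.

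This completes the induction. Lemma 1.1(2) assigns the spectrum. ∎

The two constructions give the following result.

**Theorem 4.4.** *Let $1\le m_1<m_2<L\le n-1$. Let $f_1,f_2$ be positive non-increasing sequences on $0,\dots,L$ that satisfy the necessary conditions (4.1). Let $\lambda_1,\dots,\lambda_n$ be nonzero complex numbers.*

1. *There is a complex system with these eigenvalues on which GMRES($m_1$) and GMRES($m_2$) satisfy*
$$\tfrac23f_i(k)\le\|r_i(k)\|\le\tfrac32f_i(k),\qquad i=1,2,\quad0\le k\le L .$$
2. *If the pair is strict, the system can be chosen with $\|r_i(k)\|=f_i(k)$ for all these $i,k$, provided that either (4.5) holds or*
$$\frac{f_1(k)^2}{f_1(k-1)^2}+\frac{f_2(k)^2}{f_2(k-1)^2}>1\qquad\text{for all }m_2<k\le L. \tag{4.7}$$

*Proof.* Part 2 follows from Proposition 4.3 and from Proposition 4.1, with $g(k)$ sufficiently small for $k>M$.

For part 1, the inequality $x^2<(1-x^4)(1-x^2)$ holds at $x=2/3$, where it reads $324/729<325/729$. Fix $x\in(2/3,1)$ for which it still holds, and fix $\theta\in(0,1)$ with $x^2\theta^L\ge4/9$. The sequences $\hat f_i(k)=\theta^kf_i(k)$ are strictly decreasing and satisfy (4.1). Define
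$$\tilde f_1(k)=\begin{cases}\hat f_1(k),&k\le M,\\x^2\hat f_1(k),&k>M,\end{cases}\qquad
\tilde f_2(k)=\begin{cases}\hat f_2(k),&k<M,\\x\hat f_2(k),&k=M,\\x^2\hat f_2(k),&k>M.\end{cases}$$
This pair is strict, and its decrements satisfy
$$\tilde\delta_1(M+1)^2\,\tilde\delta_2(M+1)^2\ge(1-x^4)\,x^2(1-x^2)\,\hat f_1(M)^2\hat f_2(M)^2\ge x^4\hat f_1(M)^2\hat f_2(M)^2 .$$
The number $x^2\hat f_1(M)\hat f_2(M)$ is at least $\tilde f_2(M)^2$ and at least $\tilde f_1(M+1)\tilde f_2(M+1)$. So (4.5) holds, and Proposition 4.3 realizes $(\tilde f_1,\tilde f_2)$ exactly. Since $\frac49f_i\le\tilde f_i\le f_i$, multiplying $b$ by $3/2$ proves the claim. ∎

In part 1, the construction also gives
$$\frac{\|r_1(k)\|}{\|r_2(k)\|}=\frac{f_1(k)}{f_2(k)},\qquad m_2<k\le L,$$
exactly. After step $m_2$, the two restart lengths can therefore overtake each other at any prescribed steps and by any prescribed factors.

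Condition (4.7) covers all strict pairs whose reduction factors after step $m_2$ exceed $1/\sqrt2$. It also lets one process converge arbitrarily fast if the other is slow enough. In particular, the reversal observed by Embree [6] occurs for every pair $m_1<m_2$, with arbitrary strength and any nonzero spectrum.

## 5. Conclusion.

With fewer than $n$ fresh steps, conditions (C1)–(C3) describe all pairs of positive curves that GMRES(m) and full GMRES can generate together. Every such pair is compatible with any nonzero spectrum and with any Hessenberg data at the fresh steps that produce the restarted curve. These data therefore say nothing more about full GMRES than the restarted residual norms already do.

For two finite restart lengths and fewer than $n$ steps, the constraints (4.1) are the only ones up to a factor $3/2$. This factor does not depend on the restart lengths, the dimension or the number of steps.

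We have not proved that every strict pair is attained exactly. The pairs satisfying neither (4.5) nor (4.7) remain open, as does the case of three or more finite restart lengths. Our constructions also give no bound on the condition number of $A$.
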